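# MAP Estimation and Belief Propagation beyond Convex Free Energies

Claude

*Autonomous unpublished manuscript*

## Abstract

Weiss, Yanover and Meltzer proved that an unfrustrated fixed point of max-product belief propagation (BP) gives the most probable assignment (MAP) when the underlying entropy approximation is provably convex. They also extended this result to certain frustrated fixed points. Their hypothesis ignores the potentials, and in the unfrustrated case it applies only when the linear programming (LP) relaxation is tight.

In this paper we prove both theorems under a weaker hypothesis that uses the potentials. For pairwise models with arbitrary counting numbers, and for ordinary BP with arbitrary factors, the new hypothesis is necessary as well as sufficient when the potentials are positive. It comes from a formula for the exact worst-case error of a fixed point. For a fully connected spin glass on $n$ nodes, it raises the permitted edge weight from $2/(n-1)$ to about $1/\sqrt n$. It then certifies assignments that no LP relaxation with clusters of size $o(\sqrt n)$ can certify. For regular parity-check codes it gives the exact threshold for uniform counting numbers, which is independent of the check degree.

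## 1 Introduction

Max-product BP and its reweighted variants are widely used to search for the MAP of a graphical model. When they converge, one would like to know whether the answer is correct. For ordinary BP, Weiss and Freeman [2] showed that the answer cannot be improved by changing a set of nodes that induces only trees and single loops. Wainwright, Jaakkola and Willsky bounded its error [3] and obtained a global guarantee for tree reweighted BP [4].

Our starting point is the general result of Weiss, Yanover and Meltzer [1]. Their Theorem 1 says that if the entropy approximation is provably convex, then an assignment maximizing all the beliefs of a fixed point is the MAP. Their Theorem 2 allows frustrations among the tied nodes, provided that this region is solved exactly.

Ruozzi and Tatikonda [5] later gave related conditions for a family of reweighted algorithms, and showed that such certificates hold on every cover of the graph. Loh and Wibisono [6] characterized concave entropies on factor graphs. By their result, replacing "provably convex" with "convex" gains nothing when all configurations are allowed. The treatment of frustrations has been developed by growing the exactly solved region [7, 8] and by adding clusters to the relaxation [9, 10]. All of these certificates write the energy as a sum of local terms with a common minimizer.

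Other guarantees rely on special potentials. They cover matchings [11, 12], hard constraints with an exchange property when each variable lies in at most two factors [13], and attenuated decoders [14, 15]. Several of these works also prove convergence, which we do not study. The strengths and signs of the potentials have also been used to prove that sum-product BP has a unique fixed point [16, 17].

Here we find the hypothesis that the theorems of [1] actually need. To compare the BP assignment with a competitor, we divide the change inside each factor into smaller changes, and require convexity only after this division. The division may depend on the competitor, and energy lost in one factor may be recovered in another. These two freedoms allow the guarantee to hold where the LP relaxation is not tight.

### 1.1 Models and evidence

Each node $i$ has a finite set of labels, and $\Pr(x)\propto e^{-E(x)}$ with

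$$E(x)=\sum_\alpha E_\alpha(x_\alpha)+\sum_i E_i(x_i).$$

Every factor $\alpha$ contains at least two nodes. Its energy is finite on a set $X_\alpha$ of allowed configurations and is $+\infty$ elsewhere. The model is *positive* if all configurations are allowed. An assignment is *feasible* if its energy is finite, and we assume that one exists. A MAP is a minimizer of $E$.

We call the finite single-node terms $E_i$ the *evidence*. We regard the factors as fixed and seek guarantees that hold for all evidence.

The LP relaxation minimizes the average energy $\langle E,\nu\rangle$ over distributions $\nu_\alpha$ on $X_\alpha$ and $\nu_i$ on the labels, where $\nu_\alpha$ must have marginal $\nu_i$ for each $i\in\alpha$.

### 1.2 Fixed points of BP variants

A BP variant is specified by an entropy approximation

$$\tilde H=\sum_\alpha c_\alpha H_\alpha+\sum_i c_iH_i,$$

with counting numbers $c_\alpha>0$ and $c_i\in\mathbb R$. We put $\kappa_i=c_i+\sum_{\alpha\ni i}c_\alpha$. Ordinary BP has $c_\alpha=1$ and $c_i=1-d_i$, where $d_i$ is the number of factors containing $i$, so that $\kappa_i=1$.

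We work with the tables $\theta_\alpha=-\ln b_\alpha$ and $\theta_i=-\ln b_i$, which are taken to be finite on all allowed configurations and labels. They are **admissible** if there are functions $u_{\alpha i}$ such that, up to additive constants,

$$c_\alpha\theta_\alpha(z_\alpha)=E_\alpha(z_\alpha)+\sum_{i\in\alpha}u_{\alpha i}(z_i),\tag{1}$$

$$E_i(z_i)=c_i\theta_i(z_i)+\sum_{\alpha\ni i}u_{\alpha i}(z_i).\tag{2}$$

The $u_{\alpha i}$ are scaled logarithms of the node-to-factor messages. Adding these equations gives

$$E(z)=\text{const}+\sum_\alpha c_\alpha\theta_\alpha(z_\alpha)+\sum_i c_i\theta_i(z_i).\tag{3}$$

Any tables satisfying (1) are admissible for some evidence, since (2) can be taken as its definition.

As in [1], we describe fixed points without reference to an update schedule. A **max-product fixed point** is an admissible family that satisfies, up to constants,

$$\min_{z_\alpha:\,z_i=a}\theta_\alpha(z_\alpha)=\theta_i(a).\tag{4}$$

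It is *unfrustrated at $x^*$* if $x^*$ minimizes every table. It has *no ties* if each $\theta_i$ has a unique minimizer $x_i^*$. By (4), a fixed point without ties is unfrustrated at $x^*$.

Our guarantee uses only one side of (4). We say that tables are **peaked at $x^*$** if, after shifting each of them to vanish at $x^*$,

$$\theta_\alpha(z_\alpha)\ge\theta_i(z_i)\ge0\qquad\text{for all } z_\alpha\in X_\alpha,\ i\in\alpha.\tag{5}$$

A fixed point that is unfrustrated at $x^*$ is peaked at $x^*$.

We address three questions:

- Which combinations of potentials and counting numbers force a fixed point to give the MAP?
- Is the resulting condition necessary?
- How far does it reach beyond convexity and the LP relaxation?

## 2 Divided free energies

Following Heskes [18], the approximation $\tilde H$ is called *provably convex* in [1] if it is a nonnegative combination of the terms $H_\alpha-H_i$, $H_\alpha$ and $H_i$. Equivalently, there are *shares* $s_{\alpha i}\ge0$ with

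$$\sum_{i\in\alpha}s_{\alpha i}\le c_\alpha,\qquad c_i+\sum_{\alpha\ni i}s_{\alpha i}\ge0.\tag{6}$$

Fix feasible assignments $x^*$ and $x$. Let $D$ be the set of nodes where they differ, and let $D_\alpha=D\cap\alpha$. For $F\subseteq D$, let $x^F$ agree with $x$ on $F$ and with $x^*$ elsewhere. For $F\subseteq D_\alpha$ put

$$e_\alpha(F)=E_\alpha(x^F_\alpha)-E_\alpha(x^*_\alpha).$$

A *piece* of $\alpha$ is a nonempty set $F\subseteq D_\alpha$ with $e_\alpha(F)<\infty$.

**Definition:** A *division* of the move $x^*\to x$ gives weights $\lambda_{\alpha F}\ge0$ to the pieces, such that $\sum_{F\ni i}\lambda_{\alpha F}=1$ for every $\alpha$ and every $i\in D_\alpha$. Its *surplus* is

$$\sigma(\lambda)=\sum_\alpha\Big(e_\alpha(D_\alpha)-\sum_F\lambda_{\alpha F}\,e_\alpha(F)\Big).$$

The division is *convex* if the entropy $\sum_{\alpha,F}c_\alpha\lambda_{\alpha F}H_F+\sum_{i\in D}c_iH_i$ is provably convex. That is, there are $s_{\alpha F i}\ge0$, for $i\in F$, with

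$$\sum_{i\in F}s_{\alpha Fi}\le c_\alpha\lambda_{\alpha F},\qquad c_i+\sum_{\alpha}\sum_{F\ni i}s_{\alpha Fi}\ge0\quad(i\in D).\tag{7}$$

We write $\Gamma(x^*,x)$ for the largest surplus of a convex division, and set it to $-\infty$ if there is none.

The number $\Gamma$ depends on the factors and the counting numbers. It does not depend on the evidence or the beliefs. Note that $\Gamma(x^*,x^*)=0$.

**Observation:** If $\tilde H$ is provably convex, then $\Gamma(x^*,x)\ge0$ for all feasible $x^*,x$.

To see this, give weight one to each nonempty $D_\alpha$. The surplus is zero, and the shares in (6) satisfy (7).

## 3 When is a max-product fixed point the MAP?

**Theorem 1: Divided convexity = MAP without frustrations.** For any factors, any counting numbers and any feasible $x^*,x$,

$$\inf\,\big[E(x)-E(x^*)\big]=\Gamma(x^*,x),$$

where the infimum is over all evidence for which there are admissible tables peaked at $x^*$.

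In particular, suppose that $\Gamma(x^*,x)\ge0$ for every feasible $x$. Then $x^*$ is a MAP whenever a max-product fixed point is unfrustrated at $x^*$.

**Proof:** Take admissible tables peaked at $x^*$ and shift them to vanish there. For $i\in D$ write $h_i=\theta_i(x_i)$ and $v_{\alpha i}=u_{\alpha i}(x_i)-u_{\alpha i}(x_i^*)$. Equation (1) gives

$$c_\alpha\theta_\alpha(x^F_\alpha)=e_\alpha(F)+\sum_{i\in F}v_{\alpha i}.\tag{8}$$

Let $\lambda$ be a convex division. It covers each node of $D_\alpha$ with total weight one, so the $v_{\alpha i}$ cancel in the difference

$$c_\alpha\theta_\alpha(x_\alpha)-\sum_F\lambda_{\alpha F}\,c_\alpha\theta_\alpha(x_\alpha^F)=e_\alpha(D_\alpha)-\sum_F\lambda_{\alpha F}e_\alpha(F).$$

We substitute this into (3) and then use (5) and (7):

$$\begin{aligned}E(x)-E(x^*)&=\sigma(\lambda)+\sum_{\alpha,F}c_\alpha\lambda_{\alpha F}\,\theta_\alpha(x^F_\alpha)+\sum_{i\in D}c_ih_i\\&\ge\sigma(\lambda)+\sum_{i\in D}\Big(c_i+\sum_\alpha\sum_{F\ni i}s_{\alpha Fi}\Big)h_i\ \ge\ \sigma(\lambda).\end{aligned}$$

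Hence the infimum is at least $\Gamma$.

For the other direction, consider the following linear program in $v$ and $h\ge0$:

$$\begin{aligned}\text{minimize}\quad&\sum_\alpha\Big(e_\alpha(D_\alpha)+\sum_{i\in D_\alpha}v_{\alpha i}\Big)+\sum_{i\in D}c_ih_i\\\text{subject to}\quad&e_\alpha(F)+\sum_{j\in F}v_{\alpha j}\ge c_\alpha h_i\quad\text{for all pieces }F\text{ of }\alpha\text{ and }i\in F.\end{aligned}\tag{9}$$

It is feasible, since $v$ can be taken large. Its dual has variables $y_{\alpha Fi}\ge0$. Put $\lambda_{\alpha F}=\sum_{i\in F}y_{\alpha Fi}$ and $s_{\alpha Fi}=c_\alpha y_{\alpha Fi}$, so that the first part of (7) holds with equality.

The dual constraint for $v_{\alpha j}$ is $\sum_{F\ni j}\lambda_{\alpha F}=1$. The dual constraint for $h_i$ is the second part of (7), and the dual objective is $\sigma(\lambda)$. Thus every dual solution is a convex division. By strong duality, the value of (9) is at most $\Gamma$. This includes the case of an infeasible dual, where the value is $-\infty$.

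It remains to turn a feasible point of (9) into peaked tables. Define

- $\theta_i(x_i^*)=u_{\alpha i}(x_i^*)=0$ for every node;
- $\theta_i(x_i)=h_i$ and $u_{\alpha i}(x_i)=v_{\alpha i}$ for $i\in D$;
- $\theta_i(a)=1$ and $u_{\alpha i}(a)=M$ for every remaining label $a$.

Define $\theta_\alpha$ by (1), with $\theta_\alpha(x^*_\alpha)=0$, and define the evidence by (2). On the allowed configurations $x^F_\alpha$, condition (5) follows from the constraints of (9). On all other allowed configurations it holds once $M$ is large. By (3) and (8), $E(x)-E(x^*)$ equals the objective of (9). □

By the Observation, this contains Theorem 1 of [1]. The use of (5) follows [1, 3]. Fractional partitions arise as dual solutions in the same way in the Bondareva–Shapley theorem on cooperative games [19].

### 3.1 Allowing frustrations

Let $T$ be any set of nodes, for example the tied ones. Let $\partial T$ consist of the nodes of $T$ that lie in some factor $\alpha\not\subseteq T$. Choose real numbers $c_i'$ for $i\in T$, with $c'_i=c_i$ for $i\in T\setminus\partial T$, and define

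$$G(x_T)=\sum_{\alpha\subseteq T}c_\alpha\theta_\alpha(x_\alpha)+\sum_{i\in T}c'_i\theta_i(x_i).$$

We set $G=+\infty$ if one of these factors has a forbidden configuration.

The *outer model* consists of the factors $\alpha\not\subseteq T$, the nodes outside $T$, and the nodes of $\partial T$. It keeps the original counting numbers, except that $i\in\partial T$ receives $c_i-c_i'$. Let $\Gamma_{\rm out}$ denote $\Gamma$ for this model.

**Theorem 2: Divided convexity = MAP with frustrations.** Take a max-product fixed point with any counting numbers. Suppose that $x^*$ minimizes $G$, every $\theta_i$ with $i\notin T$, and every $\theta_\alpha$ with $\alpha\not\subseteq T$. Then for every feasible $x$,

$$E(x)-E(x^*)\ge\Gamma_{\rm out}(x^*,x).$$

In particular, $x^*$ is a MAP if the right side is always nonnegative.

**Proof:** By (4), $x^*$ also minimizes $\theta_i$ for $i\in\partial T$. The tables of the outer model are therefore peaked at $x^*$. They satisfy (1), so they are admissible for the outer model with suitable evidence. Call the resulting energy $E_{\rm out}$. Applying (3) to both models gives $E=\text{const}+G+E_{\rm out}$. In passing from $x^*$ to $x$, the term $G$ does not decrease. By Theorem 1, $E_{\rm out}$ changes by at least $\Gamma_{\rm out}(x^*,x)$. □

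To recover Theorem 2 of [1], let $T$ be the tied set and take shares satisfying (6). Put $c_i'=-\sum_{\alpha\subseteq T,\,\alpha\ni i}s_{\alpha i}$ on $\partial T$. The outer entropy is then provably convex, so $\Gamma_{\rm out}\ge0$, and $e^{-G}$ is the function $b_T$ of [1].¹ Our statement requires no convexity inside $T$ and only divided convexity outside it.

> ¹ The product defining $b_T$ must include the quotients $(b_\alpha/b_i)^{s_{\alpha i}}$ with $i\in\partial T$ and $\alpha\subseteq T$, which the printed formula omits. For example, take a frustrated binary triangle with an untied neighbor at each corner, and the default counting numbers of [1]. Without these quotients $b_T$ is constant.

## 4 Can the condition be weakened?

Theorem 1 is exact for peaked tables. Fixed points satisfy the stronger equation (4), so a weaker condition might suffice for them. We now rule this out in the two main settings.

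For a positive pairwise model and an edge $ij\subseteq D$, define

$$w_{ij}=E_{ij}(x_i,x_j)+E_{ij}(x_i^*,x_j^*)-E_{ij}(x_i,x_j^*)-E_{ij}(x_i^*,x_j).$$

Thus $w_{ij}<0$ when the two changes cost less together than separately.

**Theorem 3: Fixed points reach the bound.** The infimum in Theorem 1 is unchanged if we require a max-product fixed point without ties that decodes to $x^*$, in each of the following cases.

(a) The model is positive and pairwise, with any counting numbers. In this case $\Gamma(x^*,x)=\inf_{h\ge0}\Phi(h)$, where

$$\Phi(h)=\sum_{i\in D}\kappa_ih_i+\sum_{ij\subseteq D}\max\big\{w_{ij},\,-c_{ij}\min(h_i,h_j)\big\}.\tag{10}$$

(b) The model is positive, with factors of any size, and the algorithm is ordinary BP.

(c) The model and the counting numbers are arbitrary, and we may add one new label to each node and choose the energies of the configurations that use it.

**Proof of (a):** Take admissible peaked tables and put $h_i=\theta_i(x_i)$. An edge whose only endpoint in $D$ is $i$ has $\theta_{ij}(x)\ge h_i$. For an edge inside $D$, (8) gives

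$$\theta_{ij}(x)=\theta_{ij}(x^{\{i\}})+\theta_{ij}(x^{\{j\}})+w_{ij}/c_{ij}.\tag{11}$$

Together with (5), this yields

$$\theta_{ij}(x)\ge\max\{h_i,\ h_j,\ h_i+h_j+w_{ij}/c_{ij}\}.$$

Substituting into (3) gives $E(x)-E(x^*)\ge\Phi(h)$. By Theorem 1 and the continuity of $\Phi$, it now suffices to construct, for each $h>0$, a fixed point without ties for which equality holds.

We first use only the labels $x_i^*$ and $x_i$. All tables vanish at $x^*$, and $\theta_i(x_i)=h_i$ for $i\in D$. On an edge whose only endpoint in $D$ is $i$, set $\theta_{ij}(x)=h_i$. On an edge inside $D$ with $h_i\le h_j$, write $t=h_i+w_{ij}/c_{ij}$ and set

$$\theta_{ij}(x^{\{i\}})=h_i,\qquad\theta_{ij}(x^{\{j\}})=h_j+\max(0,-t),\qquad\theta_{ij}(x)=h_j+\max(0,t).$$

These values satisfy (11), so they have the form (1). They also satisfy (4), and they attain the bounds above.

Now admit the remaining labels one at a time, with a fixed $M>0$ that is at least every $h_i$. When label $a$ of node $i$ is admitted, set $\theta_i(a)=M$. For each $\alpha\ni i$, choose $u_{\alpha i}(a)$ so that the smallest new entry of $\theta_\alpha$ equals $M$. This is possible because the energies are finite. Equation (4) then holds for the new label. It still holds for the earlier labels, whose values are at most $M$. Finally, define the evidence by (2).

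**Proof of (b):** Start with any admissible tables peaked at $x^*$. Shift all the functions $E_\alpha$, $E_i$, $\theta$ and $u$ to vanish at $x^*$. Add $\epsilon>0$ to $E_i(a)$, $\theta_i(a)$ and every $u_{\alpha i}(a)$, for all $a\ne x_i^*$, and update $\theta_\alpha$ by (1). This preserves (2) and (5), and changes $E(x)-E(x^*)$ by $\epsilon|D|$.

Put $m_{\alpha i}=\theta_i-u_{\alpha i}$. For ordinary BP, (2) becomes

$$\theta_i=E_i+\sum_{\alpha\ni i}m_{\alpha i},\qquad u_{\alpha i}=E_i+\sum_{\beta\ni i,\ \beta\ne\alpha}m_{\beta i}.$$

Keep the evidence fixed and use these formulas to define $u$ and $\theta$ from $m$. The BP update

$$(Bm)_{\alpha i}(a)=\min_{z_\alpha:\,z_i=a}\Big[E_\alpha(z_\alpha)+\sum_{j\in\alpha\setminus i}u_{\alpha j}(z_j)\Big]$$

is continuous and order preserving. Condition (5) gives $m\le Bm$, so the iterates are nondecreasing.

If all messages vanish at $x^*$, then $(Bm)_{\alpha i}(a)\le E_\alpha(a,x^*_{\alpha\setminus i})$. This bound is finite, and it is zero for $a=x_i^*$. By induction, the iterates are bounded and continue to vanish at $x^*$. Their limit satisfies $Bm=m$, which is (4). In the limit $\theta_i(x_i^*)=0$ and $\theta_i(a)\ge\epsilon$ for $a\ne x_i^*$, so there are no ties. Now let $\epsilon\to0$.

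**Proof of (c):** Take a feasible point of (9). Increase each $h_i$ by $\epsilon\in(0,1)$ and each $v_{\alpha i}$ by $c_\alpha\epsilon$, which preserves feasibility. The construction in Theorem 1 then gives peaked tables with $\theta_i(a)\ge\epsilon$ for all $a\ne x_i^*$.

Add a label $\circ$ to each node, with $\theta_i(\circ)=\epsilon$ and $u_{\alpha i}(\circ)=0$. On configurations containing $\circ$, set $\theta_\alpha(z_\alpha)=\max_{i\in\alpha}\theta_i(z_i)$. Define the new energies by (1) and (2).

Condition (5) still holds. The minimum in (4) is attained at $x^*_\alpha$ when $a=x_i^*$, and at $(a,\circ,\dots,\circ)$ otherwise. We thus have a fixed point without ties. The new labels change neither $\Gamma(x^*,x)$ nor $E(x)-E(x^*)$. Now let $\epsilon\to0$. □

**Corollary: The exact guarantee.** In cases (a) and (b), consider all evidence and all fixed points without ties that decode to $x^*$. The supremum of the error $E(x^*)-\min E$ equals $\max_x[-\Gamma(x^*,x)]$. In particular, all these fixed points give a MAP if and only if $\Gamma(x^*,x)\ge0$ for every $x$.

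This follows by exchanging the supremum with the maximum over $x$. In the remaining cases, part (c) shows that any better bound on $E(x)-E(x^*)$ must use more than the counting numbers and the factor energies of the mixtures $x^F$.

## 5 What does the condition say for pairwise models?

### 5.1 Ordinary BP

Call a set of edges a *pseudoforest* if each of its connected components has at most one cycle.

**Corollary: Ordinary BP.** For ordinary BP on a positive pairwise model,

$$\Gamma(x^*,x)=\max_P\sum_{ij\subseteq D,\ ij\notin P}w_{ij},$$

where $P$ ranges over the pseudoforests inside $D$.

**Proof:** On an edge $ij\subseteq D$, a division gives some weight $p_{ij}\in[0,1]$ to $\{i,j\}$ and weight $1-p_{ij}$ to each singleton. The total surplus is $\sum(1-p_{ij})w_{ij}$.

We may assume equality in the first part of (7). Let $t_{ij,i}$ be the share of the piece $\{i,j\}$ that goes to $j$. Then (7) reads

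$$t_{ij,i}+t_{ij,j}=p_{ij}\le1,\qquad\sum_jt_{ij,i}\le1.$$

So $t$ is a fractional matching in the bipartite incidence graph of edges and nodes, and the optimum is attained at an integral matching. By Hall's theorem, a set of edges can be matched to distinct endpoints exactly when it is a pseudoforest. □

If the edges inside $D$ already form a pseudoforest, we recover the theorem of Weiss and Freeman [2]. In general, edges with $w_{ij}\ge0$ need not be counted as closing loops, and they can also compensate for loops elsewhere. The next result uses this compensation.

**Corollary: Ordinary BP = MAP for repulsive Potts models on complete graphs.** Let $E_{ij}(a,b)=\omega_a\mathbf 1[a=b]$ for all pairs $i<j$, with $\omega_a\ge0$. For any number of nodes and labels and any evidence, every unfrustrated fixed point of ordinary BP gives a MAP.

**Proof:** Put $\epsilon_i^a=\mathbf 1[x_i=a]-\mathbf 1[x^*_i=a]$, so that $w_{ij}=\sum_a\omega_a\epsilon_i^a\epsilon_j^a$. Suppose that $p_a$ nodes enter label $a$ and $r_a$ nodes leave it. Since $k^2\ge|k|$ for integers $k$,

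$$\sum_{i<j}\epsilon_i^a\epsilon_j^a=\tfrac12\big[(p_a-r_a)^2-p_a-r_a\big]\ge-\min(p_a,r_a).$$

For each label $a$, match $\min(p_a,r_a)$ entering nodes to leaving nodes. The union $P$ of these matchings has maximum degree at most two, so it is a pseudoforest.

On an edge of $P$, one endpoint enters the label that the other leaves. The endpoints therefore cannot enter a common label or leave a common label, and $\epsilon_i^a\epsilon_j^a\le0$ for every $a$. Hence $\sum_{ij\in P}\epsilon_i^a\epsilon_j^a\le-\min(p_a,r_a)$. Subtracting and summing with weights $\omega_a$ gives $\sum_{ij\notin P}w_{ij}\ge0$. □

### 5.2 Ising models

Let $x_i\in\{-1,1\}$ and $E_{ij}=-J_{ij}x_ix_j$. The matrix $J$ is symmetric with zero diagonal, and the edges are its nonzero entries. We weight each edge by its strength, $c_{ij}=|J_{ij}|$. For these counting numbers, provable convexity is equivalent [6] to

$$\sum_{i<j}|J_{ij}|\,v_iv_j\le\sum_i\kappa_iv_i^2\qquad\text{for all }v\in\{0,1\}^n.$$

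The exact condition has the same form, but it retains the signs.

**Theorem 4: Signed condition = MAP.** All fixed points without ties give a MAP, for all evidence, if and only if

$$\sum_{i<j}J_{ij}\,v_iv_j\le\sum_i\kappa_iv_i^2\qquad\text{for all }v\in\{-1,0,1\}^n.\tag{12}$$

In that case every unfrustrated fixed point gives a MAP. In particular, it suffices that $\mathrm{diag}(2\kappa)-J$ be positive semidefinite.

**Proof:** Here $w_{ij}=-4J_{ij}x_i^*x_j^*$, so $|w_{ij}|=4c_{ij}$.

Assume (12). Unit vectors show that $\kappa_i\ge0$. Given $h\ge0$, put $g_i=\min(h_i,4)$. Then

$$\max\{w_{ij},-c_{ij}\min(h_i,h_j)\}\ge\tfrac14w_{ij}\min(g_i,g_j).$$

Indeed, for $w_{ij}>0$ the left side is $w_{ij}$, and for $w_{ij}<0$ the two sides are equal. Let $v_i(t)=x_i^*$ if $i\in D$ and $g_i>t$, and let $v_i(t)=0$ otherwise. From (10),

$$\Phi(h)\ge\int_0^4\Big[\sum_i\kappa_iv_i(t)^2-\sum_{i<j}J_{ij}v_i(t)v_j(t)\Big]dt\ge0.$$

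So $\Gamma\ge0$ for all pairs, and Theorem 1 applies.

Conversely, suppose that $v$ violates (12). Let $D$ be its support, let $x^*$ agree with $v$ on $D$, and obtain $x$ by flipping $D$. For $h\equiv4$,

$$\Phi(h)=4\Big[\sum_i\kappa_iv_i^2-\sum_{i<j}J_{ij}v_iv_j\Big]<0.$$

Theorem 3(a) gives a fixed point without ties whose assignment is not a MAP. □

Consider couplings $\pm1$ on a $d$-regular graph, and reweighted BP with uniform edge weight $\rho$. After a common rescaling, its counting numbers are $c_{ij}=1$ and $\kappa_i=1/\rho$. Provable convexity requires $\rho\le2/d$. Theorem 4 allows

$$\rho\le2/\Lambda,$$

where $\Lambda\le d$ is the largest eigenvalue of $J$. On the complete graph with independent uniform signs, $\Lambda=(2+o(1))\sqrt n$ with high probability [20]. The permitted weight thus grows from $2/(n-1)$ to $(1-o(1))/\sqrt n$.

As another example, take a binary least squares energy $\|y-Ax\|^2$, and let $\kappa_i$ be the squared norm of column $i$ of $A$. Then (12) says $\|Av\|^2\ge0$, so it holds for every $A$.

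## 6 What do we gain for larger factors?

We next give a sufficient condition that can be tested one factor at a time. It also extends the result of [1] that sum-product BP solves the LP at low temperature.

Consider a move between two allowed configurations of a single factor, with changed set $D_\alpha$. Call it *divisible* if it has a division into proper subsets of $D_\alpha$ with nonnegative surplus. Otherwise call it *indivisible*. By induction on $|D_\alpha|$, every move has a division with nonnegative surplus that uses only indivisible pieces.

A sum-product fixed point at temperature $\tau$ is a feasible point $b$ of the LP, positive on all allowed configurations and labels, for which $\theta=-\tau\ln b$ is admissible.

**Theorem 5: Indivisible moves suffice.** Suppose there are $s_{\alpha i}\ge0$ with $c_i+\sum_{\alpha\ni i}s_{\alpha i}\ge0$ for all $i$, and

$$\sum_{i\in F}s_{\alpha i}\le c_\alpha$$

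whenever $F$ is the changed set of an indivisible move of $\alpha$. Then $\Gamma(x^*,x)\ge0$ for all feasible pairs. Moreover, every sum-product fixed point $b$ at temperature $\tau$ satisfies

$$\langle E,b\rangle-\mathrm{LP}\le\tau\Big(\tilde H(b)+\sum_{\alpha}\sum_{i\in\alpha}s_{\alpha i}\ln|X_\alpha|\Big)=O(\tau),$$

where $\mathrm{LP}$ is the optimal value of the relaxation.

**Proof:** Divide the move in each factor into indivisible pieces with nonnegative surplus. The shares $s_{\alpha Fi}=\lambda_{\alpha F}s_{\alpha i}$ satisfy (7), which proves the first statement.

For the second, marginalization gives $\theta_\alpha(z_\alpha)\ge\theta_i(z_i)\ge0$. Let $y$ minimize $\theta_\alpha$. Its value $\mu$ lies in $[0,\tau\ln|X_\alpha|]$. Given $z\in X_\alpha$, divide $y\to z$ into indivisible pieces with nonnegative surplus. Write $z^F$ for the configuration equal to $z$ on $F$ and to $y$ elsewhere. The cancellation used in Theorem 1 gives

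$$c_\alpha(\theta_\alpha(z)-\mu)\ge\sum_F\lambda_F\,c_\alpha\big(\theta_\alpha(z^F)-\mu\big)\ge\sum_{i:\,z_i\ne y_i}s_{\alpha i}\big(\theta_i(z_i)-\mu\big).$$

If $z_i=y_i$ then $\theta_i(z_i)\le\mu$, so the last sum may be extended to all $i\in\alpha$. Therefore

$$c_\alpha\theta_\alpha(z)\ge\sum_{i\in\alpha}s_{\alpha i}\big(\theta_i(z_i)-\tau\ln|X_\alpha|\big).$$

By (1) and (2), there is a constant $K$ such that every feasible point $\nu$ of the LP satisfies

$$\langle E,\nu\rangle=K+\sum_\alpha c_\alpha\langle\theta_\alpha,\nu_\alpha\rangle+\sum_ic_i\langle\theta_i,\nu_i\rangle.$$

The previous inequality and the condition on $c_i$ bound this from below by $K-\tau\sum_{\alpha,i}s_{\alpha i}\ln|X_\alpha|$. For $\nu=b$ it equals $K+\tau\tilde H(b)$. □

The default convex BP of [1] takes $c_\alpha=1$ and $c_i=-\sum_{\alpha\ni i}1/|\alpha|$. Theorem 5 lets us replace $|\alpha|$ by any upper bound $\ell_\alpha$ on the size of an indivisible move. We can take $\ell_\alpha=2$, regardless of the size of the factor, in each of these cases:

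- **Parity checks.** Divide the changed set into pairs.
- **Convex functions of a sum of binary variables,** possibly restricted to an interval. Pair increases with decreases and leave the remaining changes as singletons. Convexity makes the surplus nonnegative.
- **Negated matroid valuations** [21]. The exchange axiom divides a move into one swap and the rest, with nonnegative surplus.

If every node lies in at most two such factors, ordinary BP qualifies, since then $1-d_i\ge-d_i/2$. For matchings and related hard constraints, correctness of ordinary BP is known from [11, 12, 13]. A related link between short exchanges and log-concavity appears in [22].

**Corollary: The threshold for codes.** Take any binary parity-check code with a nonzero codeword, and let $c_\alpha=1$. If $c_i\ge-d_i/2$ for all $i$, every unfrustrated fixed point gives a MAP codeword. If $c_i<-d_i/2$ for all $i$, then for some evidence a fixed point without ties gives a wrong answer.

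**Proof:** The first statement follows from Theorems 5 and 1 with $s_{\alpha i}=1/2$. For the second, take $\theta_i(z_i)=z_i$ and $\theta_\alpha(z_\alpha)=\frac12\sum_{i\in\alpha}z_i$ on even configurations. This is a fixed point without ties for the evidence $E_i(z_i)=(c_i+d_i/2)z_i$. It decodes to the zero word, although every other codeword has lower energy. □

For a $(3,6)$-regular code with uniform counting numbers, provable convexity requires $c_i\ge-1/2$. The exact threshold is $-3/2$, and ordinary BP has $c_i=-2$.

## 7 An example beyond the LP relaxation

Take the complete graph on $n$ nodes with couplings $J_{ij}=\pm1$. Let $c_{ij}=1$ and $\kappa_i=\Lambda/2$. Choose $x^*$ with $S=\sum_{i<j}J_{ij}x_i^*x_j^*\ge0$, which is possible because this sum averages to zero. Use the evidence

$$E_i(x_i)=-\Big(\Lambda-\sum_jJ_{ij}x_i^*x_j^*\Big)x_i^*x_i .$$

Flipping any one node of $x^*$ costs $2\Lambda$, and $E(x^*)=S-n\Lambda\ge-n\Lambda$.

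Apply the construction of Theorem 3(a) with $x=-x^*$ and $h\equiv4$. It gives a fixed point without ties, for evidence under which each single flip costs $4\kappa_i=2\Lambda$. These costs determine binary evidence up to constants, so this is a fixed point of the present model. By Theorem 4, $x^*$ is a MAP.

**Claim:** Let $L\ge2$ be even, with $L-1<(n-1)/(2\Lambda)$. Then $E$ cannot be written as a sum of functions that each depend on at most $L$ nodes and are each minimized by $x^*$.

**Proof:** Define a distribution on any set of at most $L$ nodes as follows. Extend the set to $L$ nodes and pick a uniformly random perfect matching of them. Independently for each matched pair $ij$, pick one of the two configurations with $x_ix_j=J_{ij}$ uniformly.

The law on the original set does not depend on the extension. These distributions are therefore consistent, and they define a linear functional on multilinear polynomials of degree at most $L$. It sends $x_i$ to $0$ and $x_ix_j$ to $J_{ij}/(L-1)$. Its value on $E$ is thus

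$$-\frac{n(n-1)}{2(L-1)}<-n\Lambda\le E(x^*).$$

A decomposition as in the claim would force this value to be at least $E(x^*)$. □

For random signs, the claim applies up to $L=(\frac14-o(1))\sqrt n$. Each of the following would produce such a decomposition, so none of them can certify $x^*$:

- Theorem 1 of [1];
- Theorem 2 of [1] or the tests of [7, 8], with at most $L$ nodes solved exactly;
- a cluster relaxation [9, 10] with clusters of at most $L$ nodes.

## 8 Discussion

We have replaced provable convexity in the two MAP theorems of [1] by the condition $\Gamma\ge0$. For positive pairwise models, and for ordinary BP on any positive model, $\Gamma$ gives the exact worst-case error of a fixed point without ties. In these settings no weaker condition can guarantee the MAP for all evidence. For other models, the converse holds for peaked tables, or for fixed points after adding one label.

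The general condition ranges over all competitors, and we do not claim that it can be checked efficiently. The eigenvalue test of Theorem 4 and the factor-by-factor test of Theorem 5 avoid this difficulty, and they need to be run only once for a given set of factors.

Like the theorems of [1], our results do not promise that BP will reach a suitable fixed point. They permit counting numbers much closer to those of ordinary BP while keeping the MAP guarantee. It remains open how often these algorithms converge without frustrations on natural inputs.
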